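\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\mub{\boldsymbol{\mu}}
\def\Sig{\boldsymbol{\Sigma}}
\def\Del{\boldsymbol{\Delta}}
\def\del{\boldsymbol{\delta}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\Sb{\mathbf{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Derivation of the Flexible EM Clustering Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The flexible EM algorithm of Roizman, Jonckheere and Pascal clusters elliptical data in which every observation has its own scale. Their main result is that neither step of the algorithm involves the density generators, provided that these do not vary with the cluster. We give a short proof of this result, including the estimating equations and the ascent of the likelihood. After one change of parameter, the membership probabilities take a single line and require no optimization. The estimating equations and the ascent then both come from one trace inequality, a direct consequence of $\log t\le t-1$. The proof uses no moment or smoothness condition on the generators, and it removes the assumption that the inner fixed-point loop converges.
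\end{abstract}

\section{Introduction}

Model-based clustering usually starts with the choice of a family of distributions, whose parameters are then fitted by the Expectation-Maximization (EM) algorithm \citep{DLR}. A poor choice of tails can spoil the clusters. The flexible EM (F-EM) algorithm of \citet{RJP}, hereafter RJP, avoids this choice by giving each observation an arbitrary elliptical distribution with an unknown scale. The main result of RJP is their Proposition~4: the estimated membership probabilities are free of the density generators. Its statement relies on the estimators of their Propositions~1 and~2, and their Proposition~3 asserts that the resulting iteration increases the likelihood. We prove all four statements from the definition of the model.

The original derivation has three stages. It maximizes over the scales, using a factorization of the density due to \citet{OT}. It then finds the other estimators with a Lagrange multiplier and matrix derivatives. Finally, it obtains the ascent from the classical EM argument, treating the limit of the inner loop as a global maximizer. No such maximizer exists (Remark~\ref{rem.gap}), so this route needs a fourth stage to be complete. \citet{Mouret} and, for labelled data, \citet{HPJW} give condensed forms of the first two stages. \citet{HJP} reach the same estimators by integrating the scales against a Jeffreys prior.

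Descent arguments are well known for a single population. Bounding the logarithm by its tangent is the basis of the majorization-minimization treatment of the estimator of \citet{Tyler}; see \citet{Wiesel} and \citet{SBP}. The arguments closest to ours are those of \citet[Section~2]{WL}, for the location and scatter of a $t$-distribution, and of \citet[Lemma~4.10]{FM}, who treat Tyler's iteration with known center by Jensen's inequality and the arithmetic-geometric mean inequality. Our inequality \eqref{key} is a weighted variant of this device, and we claim neither the device nor the factorization as new.

Our contribution is to arrange these tools into a shorter proof:
\begin{itemize}
\item The maximization over the scales is taken out of the main argument. The E-step only needs each observation to be placed at the same radius in every cluster. That step was already brief in RJP, and this removal is our only change to it.
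\item The estimating equations and the ascent, where most of the work lies, are read off one inequality. We bound the log-determinant as well as the log-distances, so no surrogate function has to be optimized. The ascent reduces to checking that two traces are at most the dimension.
\item The same check covers any finite number of inner iterations, which is how F-EM is run in practice.
\end{itemize}

Section~\ref{sec.model} contains the model, the inequality and the statements, numbered as in the arXiv version of RJP. It also recovers their Proposition~5, on $t$-distributions, with an explicit error. Section~\ref{sec.conc} concludes, and the propositions are proved in the Appendix.

\section{Model and Theoretical Results}\label{sec.model}

Let $\xb_1,\dots,\xb_n\in\mathbb R^m$ be independent observations. The density of the $i$th one, evaluated at $\xb_i$, is $\sum_{k=1}^K\pi_kf_{ik}$, where
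\begin{equation}\label{pdf}
f_{ik}=A_{ik}\,|\Sig_k|^{-1/2}\,\tau_{ik}^{-m/2}\,g_{ik}\!\left(\frac{d_{ik}}{\tau_{ik}}\right),
\qquad d_{ik}=(\xb_i-\mub_k)^T\Sig_k^{-1}(\xb_i-\mub_k).
\end{equation}
Here $\tau_{ik}>0$ is an unknown scale and $g_{ik}:[0,\infty)\to[0,\infty)$ is a density generator. The constant $A_{ik}=1/\int_{\mathbb R^m}g_{ik}(\|\yb\|^2)\,d\yb\in(0,\infty)$ is determined by $g_{ik}$.

The parameter of interest is $\theta=(\pi_k,\mub_k,\Sig_k)_{k=1}^K$. The $\pi_k$ are positive with sum one, the $\Sig_k$ are symmetric positive definite, and no $\mub_k$ equals an observation. This is the domain on which the formulas of F-EM are defined, and all parameter values below, including iterates and their limits, are understood to lie in it. The log-likelihood and the membership probabilities are
\begin{equation}\label{bayes}
l=\sum_{i=1}^n\log\sum_{k=1}^K\pi_kf_{ik},
\qquad p_{ik}=\frac{\pi_kf_{ik}}{\sum_{j}\pi_jf_{ij}}.
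\end{equation}

Following \citet{OT} and RJP, we trade the scale $\tau_{ik}$ for the squared radius $s_{ik}=d_{ik}/\tau_{ik}$. Then \eqref{pdf} reads
\begin{equation}\label{fact}
f_{ik}=\frac{h_{ik}(s_{ik})}{V_{ik}},
\qquad h_{ik}(t)=A_{ik}\,t^{m/2}g_{ik}(t),
\qquad V_{ik}=|\Sig_k|^{1/2}d_{ik}^{m/2}.
\end{equation}
Up to a constant, $V_{ik}$ is the volume of the ellipsoid with center $\mub_k$ and shape $\Sig_k$ whose boundary contains $\xb_i$. It does not change when $\Sig_k$ is multiplied by a positive number. The normalization $\tr\Sig_k=m$ used by RJP can therefore be imposed at any moment, and we ignore it.

\subsection{The M-step: Estimating Equations and Ascent}

The M-step holds fixed some probabilities $p_{ik}\ge0$ with $\sum_kp_{ik}=1$ and $\sum_ip_{ik}>0$. Put $\bar\pi_k=\frac1n\sum_ip_{ik}$ and $w_{ik}=p_{ik}/(n\bar\pi_k)$, so that $\sum_iw_{ik}=1$. By \eqref{fact}, the expected conditional log-likelihood is
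\begin{equation}\label{Q}
Q=\sum_{i,k}p_{ik}\log(\pi_kf_{ik})=\sum_{i,k}p_{ik}\log h_{ik}(s_{ik})+Q_0(\theta),
\end{equation}
where terms with $p_{ik}=0$ are omitted and
\begin{equation}\label{Q0}
Q_0(\theta)=n\sum_k\bar\pi_k\big[\log\pi_k-J_k(\mub_k,\Sig_k)\big],
\qquad J_k(\mub_k,\Sig_k)=\sum_iw_{ik}\log V_{ik}.
\end{equation}

\begin{proposition}\label{prop.tau}
For fixed $\theta$, the scales that maximize $f_{ik}$ are exactly the numbers
\begin{equation}\label{tau}
\widehat\tau_{ik}=d_{ik}/a_{ik},
\end{equation}
where $a_{ik}$ is a maximizer of $t^{m/2}g_{ik}(t)$ on $(0,\infty)$. They maximize both $l$ and $Q$. After their substitution, $Q-Q_0$ is constant in $\theta$, so the estimation of $\theta$ decouples from that of the scales.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app.tau}.
\end{proof}

Nothing below uses the maximality of $a_{ik}$. From now on, the $a_{ik}>0$ are \emph{any} fixed numbers with $g_{ik}(a_{ik})>0$, and the scales are given by \eqref{tau}. Thus $l$ and $Q$ are functions of $\theta$ alone, and $Q-Q_0$ is a finite constant. Such numbers exist for every generator, and the maximum likelihood choice is a special case.

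We now derive the inequality on which the M-step rests. Fix a cluster and drop the index $k$. For a given pair $(\mub,\Sig)$, with squared distances $d_i$, define
\begin{equation}\label{defS}
\bar\mub=\frac{\sum_i(w_i/d_i)\,\xb_i}{\sum_iw_i/d_i},
\qquad
\Sb(\yb)=m\sum_i\frac{w_i}{d_i}(\xb_i-\yb)(\xb_i-\yb)^T .
\end{equation}
With $b=m\sum_iw_i/d_i>0$, the definition of $d_i$ and an expansion around the weighted mean $\bar\mub$ give, respectively,
\begin{equation}\label{facts}
\tr\big(\Sig^{-1}\Sb(\mub)\big)=m,
\qquad
\Sb(\yb)=\Sb(\bar\mub)+b\,(\yb-\bar\mub)(\yb-\bar\mub)^T .
\end{equation}
Let $(\mub',\Sig')$ be a second pair, with squared distances $d_i'$. The matrix $\Sig^{-1}\Sig'$ is similar to a positive definite one. Applying $\log t\le t-1$ to its eigenvalues and to the ratios $d_i'/d_i$ yields
\begin{align}
2\big[J(\mub',\Sig')-J(\mub,\Sig)\big]
&=\log|\Sig^{-1}\Sig'|+m\sum_iw_i\log\frac{d_i'}{d_i}\nonumber\\
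&\le\big[\tr(\Sig^{-1}\Sig')-m\big]+\big[\tr\big(\Sig'^{-1}\Sb(\mub')\big)-m\big].\label{key}
\end{align}
Equality forces all these eigenvalues to be $1$, that is, $\Sig'=\Sig$. For positive probability vectors $u$ and $v$, the same scalar bound gives Gibbs' inequality
\begin{equation}\label{gibbs}
\sum_ku_k\log\frac{v_k}{u_k}\le\sum_k(v_k-u_k)=0,
\qquad\text{with equality only if }u=v.
\end{equation}

\begin{proposition}\label{prop.M}
Every local maximizer of $Q$, and more generally every stationary point, satisfies for all $k$
\begin{equation}\label{eqs}
\pi_k=\frac1n\sum_ip_{ik},\qquad
\mub_k=\frac{\sum_i(p_{ik}/d_{ik})\,\xb_i}{\sum_ip_{ik}/d_{ik}},\qquad
\Sig_k=m\sum_i\frac{w_{ik}}{d_{ik}}(\xb_i-\mub_k)(\xb_i-\mub_k)^T .
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app.M}.
\end{proof}

The last two equations say that $\mub=\bar\mub$ and $\Sig=\Sb(\mub)$. The inner loop of F-EM starts from the current pair and, keeping the $w_i$ fixed, repeats the \emph{pass}
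\begin{equation}\label{pass}
(\mub,\Sig)\longmapsto\big(\bar\mub,\Sb(\bar\mub)\big)
\qquad\text{or}\qquad
(\mub,\Sig)\longmapsto\big(\bar\mub,\Sb(\mub)\big).
\end{equation}
These are Versions~1 and~2 of RJP, the two that are based on \eqref{eqs}.

\begin{proposition}\label{prop.mono}
Compute the $p_{ik}$ from \eqref{bayes} at $\theta$. Let $\theta'$ have proportions $\pi_k'=\bar\pi_k$, and let each $(\mub_k',\Sig_k')$ be obtained from $(\mub_k,\Sig_k)$ by one or more passes, or as the limit of successive passes. Then $l(\theta')\ge l(\theta)$, and the inequality is strict unless $\theta$ already satisfies \eqref{eqs}.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app.mono}.
\end{proof}

\begin{remark}\label{rem.gap}
The ascent cannot be deduced from global maximality of $\theta'$, because $Q_0\to+\infty$ as $\mub_k$ approaches an observation with $p_{ik}>0$. Nor is it enough that $\theta'$ solves \eqref{eqs}. Take $m=K=1$ and the data $0,1,3$. Then $l=\text{const}-\log|P(\mu)|$ with $P(\mu)=\mu(\mu-1)(\mu-3)$, and \eqref{eqs} reduces to $P'(\mu)=0$. The two solutions $(4\pm\sqrt7)/3$ have different likelihoods, so a jump from one to the other can lower $l$. Hence it matters that the inner loop starts at the current parameters, as it does in Algorithm~1 of RJP.
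\end{remark}

\subsection{The E-step: Generator-Free Membership Probabilities}

Suppose now that the generators may vary with the observation but not with the cluster. The same radius is then used in all clusters.

\begin{proposition}\label{prop.E}
Let $g_{ik}=g_i$ and $a_{ik}=a_i$ for all $k$. At every $\theta$, and in particular at the estimators of Proposition~\ref{prop.M}, the membership probabilities are
\begin{equation}\label{Estep}
p_{ik}=\frac{\pi_k\,|\Sig_k|^{-1/2}\big[(\xb_i-\mub_k)^T\Sig_k^{-1}(\xb_i-\mub_k)\big]^{-m/2}}
{\sum_{j}\pi_j\,|\Sig_j|^{-1/2}\big[(\xb_i-\mub_j)^T\Sig_j^{-1}(\xb_i-\mub_j)\big]^{-m/2}} .
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app.E}.
\end{proof}

No generator appears in \eqref{eqs}, \eqref{pass} or \eqref{Estep}. A single sequence of iterates therefore increases the likelihood for every choice of $g_1,\dots,g_n$.

\begin{remark}
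RJP assume that $\int_0^\infty t^{m/2}g_{ik}(t)\,dt<\infty$, and their formula for $\widehat\tau_{ik}$ presupposes that $t^{m/2}g_{ik}(t)$ has a maximizer. The first condition does not imply the second: let $t^{m/2}g_{ik}(t)$ consist of spikes of height $j$ and width $j^{-3}$ at the integers $j\ge2$. Propositions~\ref{prop.M}--\ref{prop.E} need neither condition.
\end{remark}

\subsection{Cluster-Dependent Generators}

When the generator varies with the cluster, Propositions~\ref{prop.tau}--\ref{prop.mono} still apply, but the constants $h_{ik}(a_{ik})$ need not cancel from \eqref{bayes}. For $t$-distributions their effect is easy to quantify.

\begin{proposition}\label{prop.t}
Let cluster $k$ follow a $t$-distribution with $\nu_k=c_km$ degrees of freedom, and use the maximum likelihood scales. Then, for all data and all $\theta$,
\[
\left|\,p_{ik}-\frac{\pi_kV_{ik}^{-1}\sqrt{c_k/(1+c_k)}}{\sum_j\pi_jV_{ij}^{-1}\sqrt{c_j/(1+c_j)}}\,\right|
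\le\frac1{3m\min_jc_j}.
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app.t}.
\end{proof}

\section{Concluding Remarks}\label{sec.conc}

Once the radii are held fixed, an elliptical density is a constant divided by a volume. The constant cancels in the E-step, and each pass of the M-step lowers a weighted geometric mean of the volumes. These two facts give the derivation of F-EM and its monotonicity. We have not addressed the convergence of the iterates, which does not follow from the ascent because the likelihood is unbounded. The high-dimensional behavior of $\widehat\tau_{ik}$, which RJP study separately, is also outside the scope of this note.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop.tau}}\label{app.tau}

In \eqref{fact}, $V_{ik}$ is free of $\tau_{ik}$, and $\tau_{ik}\mapsto s_{ik}$ is a bijection of $(0,\infty)$. So $f_{ik}$ is maximal exactly when $s_{ik}$ maximizes $h_{ik}$. Each scale enters only its own $f_{ik}$, and $l$ and $Q$ are nondecreasing in every $f_{ik}$, so both are maximized. Setting $s_{ik}=a_{ik}$ in \eqref{Q} gives the last claim. \qed

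\subsection{Proof of Proposition~\ref{prop.M}}\label{app.M}

Since $Q_0$ is smooth, its local maximizers are stationary. By \eqref{Q0}, the proportions and each pair $(\mub_k,\Sig_k)$ can be treated separately. The function $\sum_k\bar\pi_k\log\pi_k$ is concave on the simplex, so a stationary point is a global maximizer, and \eqref{gibbs} gives $\pi_k=\bar\pi_k$.

Let $(\mub,\Sig)$ be stationary for $J$, and put $\del=\bar\mub-\mub$ and $\Del=\Sb(\mub)-\Sig$. For small $\varepsilon>0$, by \eqref{facts}, the right side of \eqref{key} equals
\begin{align*}
&-\varepsilon(2-\varepsilon)\,b\,\del^T\Sig^{-1}\del
&&\text{at }(\mub',\Sig')=(\mub+\varepsilon\del,\Sig),\\
&(1-\varepsilon)\tr(\Sig'^{-1}\Del)=-\varepsilon(1-\varepsilon)\tr(\Sig'^{-1}\Del\Sig^{-1}\Del)
&&\text{at }(\mub',\Sig')=(\mub,\Sig+\varepsilon\Del).
\end{align*}
The second line uses $\tr(\Sig^{-1}\Del)=0$, $\Sb(\mub)=\Sig'+(1-\varepsilon)\Del$ and $\Sig'^{-1}=\Sig^{-1}-\varepsilon\Sig'^{-1}\Del\Sig^{-1}$. In both cases the left side of \eqref{key} is $o(\varepsilon)$, by stationarity. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\del^T\Sig^{-1}\del\le0$ and $\|\Sig^{-1/2}\Del\Sig^{-1/2}\|_F^2\le0$, where $\|\cdot\|_F$ is the Frobenius norm. Hence $\del=0$ and $\Del=0$. \qed

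\subsection{Proof of Proposition~\ref{prop.mono}}\label{app.mono}

Let $(\bar\mub,\Sig')$ be the result of either pass. By \eqref{facts}, $\Sb(\bar\mub)\preceq\Sig'\preceq\Sb(\mub)$ in the positive semidefinite order. Therefore
\[
\tr(\Sig^{-1}\Sig')\le\tr\big(\Sig^{-1}\Sb(\mub)\big)=m,
\qquad
\tr\big(\Sig'^{-1}\Sb(\bar\mub)\big)\le\tr(\Sig'^{-1}\Sig')=m,
\]
and \eqref{key} shows that $J$ does not increase. If $J$ is unchanged, then $\Sig'=\Sig$ and $\tr(\Sig^{-1}\Sb(\bar\mub))=m$, so \eqref{facts} gives $\mub=\bar\mub$, and then $\Sig=\Sb(\mub)$. The decrease persists through further passes and, by continuity, in the limit. Applying \eqref{gibbs} to the proportions, we obtain $Q(\theta')\ge Q(\theta)$, strictly unless $\theta$ satisfies \eqref{eqs}.

The last step is that of \citet{DLR}. For every $k$, the mixture density at $\xb_i$ equals $\pi_kf_{ik}/p_{ik}$ under $\theta$ and $\pi_k'f_{ik}'/p_{ik}'$ under $\theta'$, where primes denote values at $\theta'$. Taking logarithms and summing with the weights $p_{ik}$ gives, by \eqref{gibbs},
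\[
l(\theta')-l(\theta)=Q(\theta')-Q(\theta)-\sum_{i,k}p_{ik}\log\frac{p_{ik}'}{p_{ik}}\ \ge\ Q(\theta')-Q(\theta),
\]
which proves both claims. \qed

\subsection{Proof of Proposition~\ref{prop.E}}\label{app.E}

By \eqref{fact}, $f_{ik}=h_i(a_i)/V_{ik}$, and the positive factor $h_i(a_i)$ cancels from \eqref{bayes}. \qed

\subsection{Proof of Proposition~\ref{prop.t}}\label{app.t}

For the $t$-distribution with $\nu$ degrees of freedom,
\[
h(t)=\frac{\Gamma(\frac{\nu+m}2)\,\nu^{\nu/2}}{\Gamma(\frac\nu2)\,\pi^{m/2}}\cdot\frac{t^{m/2}}{(\nu+t)^{(\nu+m)/2}} .
\]
The weighted arithmetic-geometric mean inequality $(t/m)^{m/(\nu+m)}\le(\nu+t)/(\nu+m)$ shows that $t=m$ is the unique maximizer. Stirling's formula states that $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+r(z)}$ with $0<r(z)<1/(12z)$ for all $z>0$ \citep[Eq.~5.6.1]{NIST}. Substituting it gives
\[
h(m)=\Big(\frac m{2\pi e}\Big)^{m/2}\sqrt{\frac\nu{\nu+m}}\;e^{\eta},
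\qquad|\eta|=\Big|r\Big(\frac{\nu+m}2\Big)-r\Big(\frac\nu2\Big)\Big|<\frac1{6\nu}.
\]
The first factor is the same for all clusters and cancels from \eqref{bayes}. If $q_{ik}$ denotes the fraction in the statement, it follows that $|\log p_{ik}-\log q_{ik}|\le2\max_j|\eta_j|\le1/(3\min_j\nu_j)$. Finally, $|p-q|\le|\log p-\log q|$ for $p,q\in(0,1]$. \qed

\begin{thebibliography}{99}

\bibitem[Dempster et~al.(1977)]{DLR}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society B}, 39:1--38, 1977.

\bibitem[Franks and Moitra(2020)]{FM}
C.~Franks and A.~Moitra.
Rigorous guarantees for Tyler's M-estimator via quantum expansion.
arXiv:2002.00071, 2020.

\bibitem[Houdouin et~al.(2022)]{HPJW}
P.~Houdouin, F.~Pascal, M.~Jonckheere, and A.~Wang.
Robust classification with flexible discriminant analysis in heterogeneous data.
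arXiv:2201.02967, 2022.

\bibitem[Houdouin et~al.(2023)]{HJP}
P.~Houdouin, M.~Jonckheere, and F.~Pascal.
FEMDA: a unified framework for discriminant analysis.
arXiv:2311.07518, 2023.

\bibitem[Mouret et~al.(2023)]{Mouret}
F.~Mouret, A.~Hippert-Ferrer, F.~Pascal, and J.-Y. Tourneret.
A robust and flexible EM algorithm for mixtures of elliptical distributions with missing data.
\emph{IEEE Transactions on Signal Processing}, 71:1669--1682, 2023.

\bibitem[Ollila and Tyler(2012)]{OT}
E.~Ollila and D.~E. Tyler.
Distribution-free detection under complex elliptically symmetric clutter distribution.
In \emph{IEEE 7th Sensor Array and Multichannel Signal Processing Workshop}, pages 413--416, 2012.

\bibitem[Olver et~al.(2010)]{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors.
\emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem[Roizman et~al.(2019)]{RJP}
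V.~Roizman, M.~Jonckheere, and F.~Pascal.
A flexible EM-like clustering algorithm for noisy data.
arXiv:1907.01660, 2019.

\bibitem[Sun et~al.(2014)]{SBP}
Y.~Sun, P.~Babu, and D.~P. Palomar.
Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms.
arXiv:1407.3079, 2014.

\bibitem[Tyler(1987)]{Tyler}
D.~E. Tyler.
A distribution-free M-estimator of multivariate scatter.
\emph{The Annals of Statistics}, 15(1):234--251, 1987.

\bibitem[Wiesel(2012)]{Wiesel}
A.~Wiesel.
Unified framework to regularized covariance estimation in scaled Gaussian models.
\emph{IEEE Transactions on Signal Processing}, 60(1):29--38, 2012.

\bibitem[Wu and Lange(2010)]{WL}
T.~T. Wu and K.~Lange.
The MM alternative to EM.
\emph{Statistical Science}, 25(4):492--505, 2010.

\end{thebibliography}
\end{document}
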